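\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wpi}{\widehat{\pi}}
\newcommand{\wG}{\widehat{G}}
\newcommand{\Hz}{\mathcal{H}_0}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\begin{center}
{\Large\sc Estimation of the proportion of null hypotheses\\
under unknown correlation}\\
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Celisse and Robin estimated the proportion $\pi_0$ of true null hypotheses
consistently from $m$ independent p-values, assuming that the alternative
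p-values avoid some interval. We remove the independence assumption. The
null z-scores are jointly Gaussian, their correlation matrix is unknown and
may be singular, and we only ask that no correlation exceed some $\rho<1$ in
absolute value. Given one point of the interval, we build an estimator that
does not use $\rho$ and whose error is, with high probability, at most
\[
\Big(\frac{\rho}{2-\rho}\Big)^{(\frac12+o(1))\log m/\log\log m}.
\]
For a bounded interval of z-scores this is the minimax rate, including the
constant in the exponent, and uniform consistency is possible if and only if
$(1-\rho)\log m\to\infty$. The interval can be found from the data under a
condition that always holds in the independent mixture model, and that cannot
simply be dropped otherwise. We also obtain a plug-in multiple testing
procedure that asymptotically controls the false discovery proportion, hence
the false discovery rate.
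\end{abstract}

\section*{Introduction}
When thousands of hypotheses are tested together, the usual error criterion
is the false discovery rate
\[
FDR=\E\Big[\frac{FP}{1\vee R}\Big],
\]
where $R$ counts the rejections and $FP$ the wrong ones. For independent
p-values, the procedure of Benjamini and Hochberg \cite{BH} at level $\alpha$
has FDR $\pi_0\alpha$, with $\pi_0$ the proportion of true null hypotheses.
An estimate of $\pi_0$ therefore brings power. It also answers a question of
its own: how many effects are there?

Schweder and Spj{\o}tvoll \cite{SS} read $\pi_0$ off the height of the
p-value histogram near 1. This fails for the U-shaped histograms reported by
Pounds and Cheng \cite{PC}. Celisse and Robin \cite{CR} assume only that the
alternative p-values avoid some interval, which they select by
cross-validation. For independent p-values, their Theorem 2.1 gives the
consistency of the height over that interval, and their Theorem 2.2 gives
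asymptotic FDR control for the associated plug-in multiple testing procedure
(MTP). Nguyen and Matias \cite{NM} made the assumptions precise and obtained
the rate $m^{-1/2}$. Patra and Sen \cite{PS} estimate the identifiable
proportion without any such interval. Gao and Roquain \cite{GR} minimize the
height over intervals and obtain finite-sample FDR control with an optimal
power property, for independent or conformal p-values.

Much less is known when the tests are strongly correlated. The results of
\cite{STS,JC} allow weak dependence, under which the histogram of the null
p-values still becomes flat. Under strong correlation this histogram stays
random in the limit \cite{Efr07,AS}, so its height no longer measures
$\pi_0$. Jeng \cite{Jen} allows arbitrary covariance, but calibrates her
bound on the joint null law and proves consistency for effects that tend to
infinity. Fan, Han and Gu \cite{FHG} estimate the false discovery proportion
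when the covariance is known and the alternatives are sparse. Efron
\cite{Efr04,Efr07} proposed to infer the realized null histogram from a
central zone free of alternatives, through a model with very few parameters.
Sun and Stephens \cite{SuS} fit a longer Hermite expansion, due to
Schwartzman \cite{Sch}, by penalized likelihood.

We follow Efron's idea without a parametric model, and show that the interval
assumption of \cite{CR} makes $\pi_0$ estimable from one vector of z-scores
whenever the null correlations stay away from $\pm1$. The correlation matrix
is neither known nor estimated, and the alternatives may be numerous and
arbitrarily dependent. We also determine the exact exponent of the minimax
risk. To our knowledge, even consistency is new in this generality. The price
is that we need one point of the interval, or a condition that allows it to be
found. We prove that some such price has to be paid.

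Several tools come from elsewhere. Extrapolating an analytic function by a
polynomial of carefully chosen degree is studied in \cite{DT,BDM}. Adaptation
uses Lepski's method \cite{Lep}. The lower bound matches moments as in
\cite{LNS}, and Hermite functions play a related role in \cite{Kim}.

Section 1 describes the model and the estimator. Section 2 contains an
inequality for sums of correlated variables, followed by the upper bounds,
the lower bounds, the search for the interval and the plug-in MTP. Section 3
discusses the scope of the results. Two technical lemmas are proved in the
Appendix.

\section{Estimation of the proportion of true null hypotheses}
\subsection{Model}
We observe z-scores $X_1,\dots,X_m$. The p-values are $P_i=1-\Phi(X_i)$ for
one-sided tests and $P_i=2(1-\Phi(|X_i|))$ for two-sided tests. Let $\Hz$ be
the set of true nulls and $\pi_0=|\Hz|/m$. For a nonempty open set
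$\Lambda\subset\R$ and $\rho\in[0,1)$, we assume:
\begin{itemize}
\item[$(\mathbf A')$] almost surely, $X_i\notin\Lambda$ for every
$i\notin\Hz$;
\item[$(\mathbf D_\rho)$] $(X_i)_{i\in\Hz}$ is a Gaussian vector with
standard marginals, and $|\mathrm{Corr}(X_i,X_j)|\le\rho$ for distinct
$i,j\in\Hz$.
\end{itemize}
We write $\cP_m(\rho,\Lambda)$ for the collection of all such models, each
consisting of a set $\Hz$ and a law for $(X_1,\dots,X_m)$.

Assumption $(\mathbf A')$ is that of \cite{CR}, on the z-scale. Their
independent mixture model with density $\pi_0+(1-\pi_0)f_1$ belongs to
$\cP_m(0,\Lambda)$ once we set $X_i=\Phi^{-1}(1-P_i)$ and condition on the
labels. The mixing weight and $|\Hz|/m$ differ by $O_P(m^{-1/2})$, which
affects none of our statements.

\medskip\noindent\textit{Remark:} A new estimator is needed as soon as
$\rho>0$. Let the nulls be $\sqrt\rho\,W+\sqrt{1-\rho}\,\xi_i$, with
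$W,\xi_1,\xi_2,\dots$ independent standard normal variables, let the
alternatives be i.i.d., and let $0<\pi_0<1$. The height of the histogram over
a proper subinterval of $[0,1]$ converges to a nonconstant analytic function
of $W$, whose law has no atom. Hence no selection among finitely many
heights, such as that of \cite{CR}, is consistent.

\paragraph{Hermite polynomials}
Let $\gamma$ be the standard normal law, $\|\cdot\|_p$ the norm of
$L^p(\gamma)$, and $\phi_s$ the centered normal density with variance $s$.
The orthonormal Hermite polynomials are defined by
$e^{tu-t^2/2}=\sum_k t^kh_k(u)/\sqrt{k!}$. For $r\in[0,1]$ put
\[
T_rf(x)=\E f(\sqrt r\,x+\sqrt{1-r}\,\xi),\qquad \xi\sim\gamma .
\]
Then $T_rh_k=r^{k/2}h_k$ (with $0^0=1$), $T_rT_{r'}=T_{rr'}$, and $T_r$
contracts every $L^p(\gamma)$. We use Nelson's hypercontractive inequality
\cite{Nel} and Cram\'er's inequality \cite[22.14.17]{AbS}:
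\begin{equation}\label{classical}
\|T_rf\|_2\le\|f\|_{1+r},\qquad |h_k(u)|\le2e^{u^2/4}\quad(u\in\R).
\end{equation}
Since $h_k'=\sqrt k\,h_{k-1}$ and $|h_k(0)|\le1$,
\begin{equation}\label{coef}
\big|\text{coefficient of $u^j$ in }h_k\big|\le\binom kj^{1/2}\big/\sqrt{j!}\,.
\end{equation}
In particular $|h_k(z)|\le e^{\sqrt k|z|}$ on $\mathbb C$, so a Hermite
series with geometrically decaying coefficients is an entire function.

\subsection{An extrapolation kernel}\label{kernel}
Let $J\subset\Lambda$ be a bounded open interval, called the \emph{window}.
If $\Psi$ vanishes outside $J$, then $(\mathbf A')$ gives
\begin{equation}\label{error}
\frac1m\sum_{i=1}^m\Psi(X_i)-\pi_0=\frac1m\sum_{i\in\Hz}(\Psi-1)(X_i).
\end{equation}
The histogram height corresponds to $\Psi=\ind_J/\gamma(J)$, which solves
$T_0\Psi=1$. We look for $T_r\Psi\approx1$ with $r\ge\rho$ instead.

Fix $r\in[0,1)$ and set
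\[
s=1-r,\qquad A=\log(s\log m),\qquad
K=\Big\lfloor\frac{\log m}{A+\sqrt A}\Big\rfloor ;
\]
these are only used when $A$ is large. Writing $y=\sqrt r\,x$ and expanding
$\phi_s(v-y)=e^{-y^2/2s}e^{vy/s}\phi_s(v)$, we get
\begin{equation}\label{expand}
T_r\Psi(x)=e^{-y^2/2s}\sum_{k\ge0}\frac{y^k}{s^kk!}
\int_Jv^k\Psi(v)\phi_s(v)\,dv .
\end{equation}
Let $S(y)=\sum_kS_ky^k$ be a polynomial of degree less than $K$, meant to
approximate $e^{y^2/2s}$. Let $Q$ be the unique polynomial of degree less
than $2K$ such that
\[
\int_Jv^kQ(v)\,dv=s^kk!\,S_k\qquad(0\le k<2K).
\]
Our kernel is $\Psi=\ind_J\,Q/\phi_s$.

\paragraph{Choice of the polynomial}
For $r>0$, put
\[
q=q(r)=\sqrt{\frac r{2-r}},\qquad\tau=\sqrt{rs/2}.
\]
With $y=\tau u$ we have $e^{y^2/2s}=e^{ru^2/4}=\sum_k\beta_kh_k(u)$.
Integrating the generating function shows that $\beta_k=0$ for odd $k$ and
\begin{equation}\label{beta}
\beta_k=\sqrt{\frac2{2-r}}\;q^k\Big[2^{-k}\binom k{k/2}\Big]^{1/2}
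\qquad\text{for even }k .
\end{equation}
We use the two polynomials
\[
S^{H}(y)=\sum_{k<K}\beta_kh_k(y/\tau),\qquad
S^{T}(y)=\sum_{2j<K}\frac1{j!}\Big(\frac{y^2}{2s}\Big)^j .
\]
The statistic $m^{-1}\sum_i\Psi(X_i)$ is denoted by $\wpi_0(r)$ when
$S=S^H$, and by $\wpi_0^{\,T}(r)$ when $S=S^T$. The first gives the optimal
exponent. The second is easier to handle when $r\to1$.

\subsection{Estimation procedure of $\pi_0$}\label{procedure}
Set $L_m=\log m/\log\log m$ and $a_m=\frac12\log\log m$. A deterministic
window $J\subset\Lambda$ is \emph{admissible} if $J\subset[-a_m,a_m]$ and
$|J|\ge1/a_m$. Any fixed window is admissible for large $m$. So is the
interval of length $1/a_m$ centered at a point of $\Lambda$, so the endpoints
of $\Lambda$ need not be known. If the alternative p-values avoid an unknown
neighbourhood of 1, nothing more is needed: use the point $0$ for two-sided
tests and $J=(-a_m,1-a_m)$ for one-sided tests. Section \ref{search} treats
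the case where no point of $\Lambda$ is known.

Let $M=M_m\to\infty$ be the universal sequence of integers given by Theorem
\ref{upper}.

\medskip\noindent\textbf{Procedure:}
\begin{enumerate}
\item For $1\le j<M$, let $\cC_j$ be the closed interval with center
$\wpi_0(j/M)$ and radius $q((j+1)/M)^{L_m}$.
\item Find the least $j$ for which $\cC_j\cap\dots\cap\cC_{M-1}$ is nonempty,
and call this intersection $\widehat\cC$.
\item Compute the histogram height
$\sharp\{i:X_i\in J\}/(m\gamma(J))$.
\item Let $\wpi_0$ be the point of $\widehat\cC$ closest to this height.
\end{enumerate}

\section{Asymptotic results}
\subsection{Sums of correlated Gaussian variables}
The first lemma is a standard consequence of Mehler's formula.

\begin{lem}\label{mehler}
Let $\xi_1,\dots,\xi_n$ be jointly Gaussian standard variables whose
correlations are at most $r$ in absolute value, and let $f_i\in L^2(\gamma)$.
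Then
\[
\E\Big(\sum_if_i(\xi_i)\Big)^2\le\Big(\sum_i\|T_rf_i\|_2\Big)^2
+\sum_i\|f_i\|_2^2 .
\]
In particular, under $(\mathbf D_\rho)$,
\begin{equation}\label{L2}
\E\Big(\frac1m\sum_{i\in\Hz}f(X_i)\Big)^2\le\|T_\rho f\|_2^2+\frac{\|f\|_2^2}m .
\end{equation}
\end{lem}
\begin{proof}
Let $f_{ik}$ be the Hermite coefficients of $f_i$. For $i\ne j$, Mehler's
formula and the Cauchy--Schwarz inequality give
\[
\E f_i(\xi_i)f_j(\xi_j)=\sum_kf_{ik}f_{jk}\,\mathrm{Corr}(\xi_i,\xi_j)^k
\le\|T_rf_i\|_2\|T_rf_j\|_2 .\qedhere
\]
\end{proof}

For the optimal exponent we need to replace the first $L^2$ norm in
(\ref{L2}) by a norm close to $L^1$. This would be easy if each null score
contained an independent noise of variance $1-\rho$, but a singular
correlation matrix may leave no such noise. We recover an approximate version
of it inside small groups. The statement is suggested by the
Dovbysh--Sudakov representation \cite{Pan}. Extracting a subfamily and
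projecting is a familiar device for spherical codes \cite{BDKS}.

\begin{lem}\label{group}
Let $\eps\in(0,1)$, $d=\lceil\eps^{-2}\rceil$ and $n\ge n_0(\eps)$. Consider
at least $(4n)^{d+1}$ unit vectors of a Hilbert space, with pairwise inner
products at most $\rho$. There are $n$ of them and a subspace $V$ such that
their components $w_i$ orthogonal to $V$ satisfy
\[
|w_i|^2\ge1-\rho-2\eps,\qquad|\langle w_i,w_j\rangle|\le\eps\quad(i\ne j).
\]
\end{lem}
\begin{proof}
We proceed in steps $l=0,1,\dots$, starting from $V=\{0\}$. At step $l$,
$\dim V=l$ and we hold a family $\mathcal F$ of at least $(4n)^{d+1-l}$
vectors with $|w_i|^2\le1-l\eps^2$. Take a maximal subfamily in which
$|\langle w_i,w_j\rangle|\le\eps$ for all $i\neq j$, and stop if it has at
least $2n$ members. Otherwise at least $|\mathcal F|/2$ vectors lie outside
it. By maximality and the pigeonhole principle, some member $i$ satisfies
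$|\langle w_i,w_j\rangle|>\eps$ for at least $|\mathcal F|/(4n)$ indices $j$.
Keep these indices and add $w_i$ to $V$. Each remaining $|w_j|^2$ decreases
by more than $\eps^2$, so we have reached step $l+1$. The process stops at
some $l\le d$, because at step $d$ all the $w_i$ would vanish.

We now have $2n$ vectors with $|\langle w_i,w_j\rangle|\le\eps$. Their
projections $z_i$ on $V$ satisfy $\langle z_i,z_j\rangle\le\rho+\eps$. Those
with $|z_i|^2>\rho+2\eps$ are thus at mutual distance more than
$\sqrt{2\eps}$. As they lie in the unit ball of $V$, there are at most
$n_0(\eps)$ of them. We discard these and keep $n$ of the others.
\end{proof}

\begin{prop}\label{comparison}
Let $0\le\rho<r<1$ and $1<p\le2$. There are $c>0$ and $m_1$, depending only
on $(\rho,r,p)$, such that under $(\mathbf D_\rho)$, for $m\ge m_1$ and
every $f\in L^2(\gamma)$,
\[
\E\Big|\frac1m\sum_{i\in\Hz}f(X_i)\Big|
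\le\|T_rf\|_p+m^{-c}\|T_rf\|_2+m^{-1/2}\|f\|_2 .
\]
\end{prop}
\begin{proof}
Put $r_1=(\rho+r)/2$. Choose $\eps>0$ with
$\eps\le(p-1)(r_1-\rho-2\eps)$, take $d$ as in Lemma \ref{group}, and let
$n=\lfloor m^{1/(2d+2)}/4\rfloor$. View the null scores as unit vectors of
their Gaussian Hilbert space. Repeated use of Lemma \ref{group} splits all
but at most $\sqrt m$ of them into groups of size $n$, each with its own
subspace $V$.

\begin{enumerate}
\item Fix a group and $g\in L^2(\gamma)$. Write $X_i=Y_i+\sigma_i\xi_i$,
where $Y_i$ is the projection on $V$ and $\xi_i$ is standard. The vectors
$(Y_i)$ and $(\xi_i)$ are independent,
$\sigma_i^2\ge\sigma^2:=1-\rho-2\eps$, and the correlations of the $\xi_i$
are at most $\eta=\eps/\sigma^2$ in absolute value. With
$g_i(x)=g(Y_i+\sigma_ix)$, Lemma \ref{mehler} gives
\[
\E\Big[\,\Big|\sum_ig(X_i)\Big|\ \Big|\ (Y_i)\Big]
\le\sum_i\|T_\eta g_i\|_2+\Big(\sum_i\|g_i\|_2^2\Big)^{1/2}.
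\]
Let $t_i=1-(1-r_1)/\sigma_i^2\ge(r_1-\rho-2\eps)/\sigma^2$. Then
$\eta/t_i\le p-1$, and Nelson's inequality yields
$\|T_\eta g_i\|_2\le\|T_{t_i}g_i\|_p$. Moreover
\[
T_{t_i}g_i(x)=(g*\phi_{1-r_1})(Y_i+\sigma_i\sqrt{t_i}\,x),
\]
and the argument on the right is centered normal with variance $r_1$ when
$x\sim\gamma$ is independent of $Y_i$. By Jensen's inequality,
$\E\|T_{t_i}g_i\|_p\le\|T_{r_1}g\|_p$. Also $\E\|g_i\|_2^2=\|g\|_2^2$.
Summing over the groups and the leftover indices, we obtain
\begin{equation}\label{groups}
\E\Big|\frac1m\sum_{i\in\Hz}g(X_i)\Big|\le\|T_{r_1}g\|_p+2n^{-1/2}\|g\|_2 .
\end{equation}

\item Define $D>0$ by $r^{-D}=\sqrt n$, and let $g$ be the part of degree at
most $D$ in the Hermite expansion of $f$. Then
\[
\|g\|_2\le n^{1/4}\|T_rf\|_2,\qquad
\|T_{r_1}(f-g)\|_2\le(r_1/r)^{D/2}\|T_rf\|_2 ,
\]
and $\|T_{r_1}g\|_p\le\|T_rf\|_p+\|T_{r_1}(f-g)\|_2$. Apply (\ref{groups}) to
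$g$ and (\ref{L2}) to $f-g$. This gives the claim with
$2n^{-1/4}+2(r_1/r)^{D/2}$ in place of $m^{-c}$, and this factor decays like
a power of $m$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Consistency and rate of $\wpi_0$}
The next lemma is proved in the Appendix. In the notation of Section
\ref{kernel}, let $F(x)=1-S(y)e^{-y^2/2s}$, where $y=\sqrt r\,x$.

\begin{lem}\label{kernel lemma}
There are absolute constants $A_0$ and $C\ge1$ such that, if $A\ge A_0$,
$J\subset[-A,A]$, $|J|\ge1/A$ and $S\in\{S^H,S^T\}$, then
$\|F\|_\infty\le C^K$ and
\[
\|T_r(\Psi-1)+F\|_\infty+m^{-1/2}\|\Psi-1\|_\infty\le e^{-K\sqrt A/3}.
\]
\end{lem}

\begin{thm}\label{upper}
Let the window be admissible.
\begin{enumerate}
\item[(i)] For $0\le\rho<r<1$,
\[
\sup_{\cP_m(\rho,\Lambda)}\E|\wpi_0(r)-\pi_0|\le q(r)^{(1+o(1))L_m},
\]
where the $o(1)$ depends only on $\rho$ and $r$.
\item[(ii)] There is a universal sequence $M_m\to\infty$ such that, for every
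$\rho\in(0,1)$, the estimator of Section \ref{procedure} satisfies
\[
|\wpi_0-\pi_0|\le q(\rho)^{(1+o(1))L_m}
\]
with probability tending to 1, uniformly over $\cP_m(\rho,\Lambda)$. If
$\rho=0$ and $J$ is fixed, the same estimator satisfies
$\wpi_0-\pi_0=O_P(m^{-1/2})$.
\item[(iii)] If $J$ is fixed and $(1-\rho_m)\log m\to\infty$, then
$\E|\wpi_0^{\,T}(\rho_m)-\pi_0|\to0$ uniformly over $\cP_m(\rho_m,\Lambda)$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) As $r$ is fixed, $K\sim L_m$ and $a_m\le A$ for large $m$. Let
$u=y/\tau$, so that $su^2/4=x^2/2$. By (\ref{beta}) and Cram\'er's
inequality,
\[
|F(x)|=e^{-ru^2/4}\Big|\sum_{k\ge K}\beta_kh_k(u)\Big|
\le\frac{3q^K}{1-q}\,e^{x^2/2}.
\]
Choose $B=B(r)$ with $C^2e^{-B/2}\le q^2$. Use the last bound when
$x^2\le BK$. On the complement, whose $\gamma$-measure is at most
$e^{-BK/2}$, use $\|F\|_\infty\le C^K$. For $1<p\le2$ this gives
\[
\|F\|_p\le C_r\sqrt K\,q^Ke^{(p-1)BK/2}.
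\]
By (\ref{error}), Proposition \ref{comparison} with $f=\Psi-1$, and Lemma
\ref{kernel lemma},
\[
\E|\wpi_0(r)-\pi_0|\le C_r\sqrt K\,q^Ke^{(p-1)BK/2}+m^{-c}C^K
+3e^{-K\sqrt A/3}.
\]
Since $m\ge e^{KA}$ and $A\to\infty$, the last two terms are $o(q^K)$. The
claim follows because $p>1$ is arbitrary.

(ii) Let $e_m(M)$ be the sum over $1\le j<M$ of the largest value of
$\P(\pi_0\notin\cC_j)$ over $\cP_m((j-1)/M,\Lambda)$, all $\Lambda$ and all
admissible windows. For fixed $M$, (i) and Markov's inequality give
$e_m(M)\to0$, because $q$ is increasing. Hence there is a sequence
$M_m\to\infty$ with $e_m(M_m)\to0$.

Let $j^*=\lceil M\rho\rceil+1$, which is less than $M=M_m$ for large $m$.
With probability at least $1-e_m(M)$, we have $\pi_0\in\cC_j$ for all
$j\ge j^*$. On this event $\widehat\cC\subset\cC_{j^*}$, so
\[
|\wpi_0-\pi_0|\le2\,q(\rho+3/M)^{L_m}.
\]
This proves the first claim. If $\rho=0$, then $j^*=1$ and
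$\pi_0\in\widehat\cC$ on the same event. So $\wpi_0$ is at least as close to
$\pi_0$ as the histogram height, whose error is $O_P(m^{-1/2})$.

(iii) Here $A\to\infty$ and $sK\sim e^A/A\to\infty$. For $S=S^T$, $F(x)$ is
the probability that a Poisson variable with mean $y^2/2s$ is at least $K/2$.
Hence $F(x)^2\le F(x)\le x^2/(sK)$ and $\|F\|_2\to0$. We conclude by
(\ref{error}), (\ref{L2}) and Lemma \ref{kernel lemma}.
\end{proof}

\noindent\textit{Remark:} By Lemma \ref{kernel lemma}, placing $\sqrt m$
alternatives in $J$ changes $\wpi_0(r)$ by $O(e^{-K\sqrt A/3})$. Thus (i)
still holds if the expected number of alternatives in $J$ is at most
$\sqrt m$.

\subsection{Asymptotic optimality of $\wpi_0$}
Define the minimax risk
\[
\mathcal R_m(\rho,\Lambda)=\inf_{\widetilde\pi}\sup_{\cP_m(\rho,\Lambda)}
\E|\widetilde\pi-\pi_0| ,
\]
where the estimator $\widetilde\pi$ may use $\rho$ and $\Lambda$. In this
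subsection $s$, $q$, $\tau$ and $\beta_k$ are taken at $r=\rho$, and $K$ is a
free even integer. The following lemma, proved in the Appendix, lets us add
null mass that is almost invisible on $\Lambda$.

\begin{lem}\label{hidden}
Fix $\rho\in(0,1)$, let $K$ be even and large, and put
$U=\lceil4\sqrt K\rceil$. Cut $[-U,U)$ into $2U^2$ intervals $I_j$ of length
$1/U$. For any points $u_j\in I_j$ there is a unit vector $(z_j)$, depending
measurably on them, such that
\[
\sum_jz_jh_k(u_j)e^{-u_j^2/4}=0\quad(k<K),\qquad
\sum_jz_je^{-su_j^2/4}\ge q^K .
\]
\end{lem}

\begin{thm}\label{lower}
Let $\Lambda$ be nonempty, open and bounded.
\begin{enumerate}
\item[(i)] For fixed $\rho\in(0,1)$,
\[
\mathcal R_m(\rho,\Lambda)=
\Big(\frac\rho{2-\rho}\Big)^{(\frac12+o(1))\log m/\log\log m}.
\]
Moreover, for every $\eps>0$,
\[
\liminf_{m\to\infty}\ \inf_{\widetilde\pi}\sup_{\cP_m(\rho,\Lambda)}
\P\big(|\widetilde\pi-\pi_0|\ge q(\rho)^{(1+\eps)L_m}\big)\ge\tfrac12 .
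\]
\item[(ii)] For $\rho_m\in[0,1)$, $\mathcal R_m(\rho_m,\Lambda)\to0$ if and
only if $(1-\rho_m)\log m\to\infty$.
\end{enumerate}
Both statements remain true if the alternatives are required to be i.i.d.\
and independent of the nulls.
\end{thm}
\begin{proof}
The upper bounds follow from Theorem \ref{upper} (i), with
$r\downarrow\rho$, and from Theorem \ref{upper} (iii). For the lower bounds,
let $\Lambda\subset[-a,a]$ and fix a Lebesgue density $f^\circ$ that vanishes
on $\Lambda$.

(i) It suffices to prove the second display. Take $K$ even with
$K\sim(1+\eps/2)L_m$. Constants may depend on $\rho$ and $a$.

\emph{1. An expansion.} Let $b=(1+s)/(4s)$ and
$e_k(x)=(2b)^{k/2}x^ke^{-bx^2}/\sqrt{k!}$. The generating function of the
$h_k$, at $t=x\tau/s=xq\sqrt{2b}$, gives
\begin{equation}\label{bilinear}
\phi_s(x-\tau u)=(2\pi s)^{-1/2}e^{-\rho u^2/4}\sum_{k\ge0}q^kh_k(u)e_k(x).
\end{equation}
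Also $\int|e_k|=\sqrt{\pi/b}\;\E|\xi|^k/\sqrt{k!}\le3$, where $\xi\sim\gamma$.

\emph{2. The prior.} Let $\varpi_j$ be the probability that an $N(0,\rho)$
variable falls in $\tau I_j$. For each $j$, create
$n_j=\lceil K/\varpi_j\rceil$ blocks of type $j$. A block $c$ of type $j$ has
a center $y_c\sim N(0,\rho)$ and a weight $w_c$ uniform on $[0,W_j]$, where
$W_j=1/(16U^2n_j)$. Let $\theta_0,\theta_1,\dots$ be uniform on $[-1,1]$. All
these variables are independent, and we write $\omega=(y,w,\theta)$. Set
\[
\pi(w)=\frac18+\sum_cw_c,\qquad
f_\theta=\frac{\ind_{\Lambda^c}}{40}\sum_{k\ge0}
\frac{|e_k|+\theta_ke_k}{(k+1)^2},\qquad
\lambda=1-\pi(w)-\int f_\theta .
\]
Then $\pi(w)\le1/4$, $f_\theta\ge0$, $\int f_\theta\le1/4$ and
$\lambda\ge1/2$.

Given $\omega$, draw the observations independently. With probability $w_c$,
an observation is a null of block $c$ and has law $N(y_c,s)$. With
probability $1/8$, it is a null with law $\gamma$. Otherwise it is an
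alternative, with density proportional to $f_\theta+\lambda f^\circ$. Its
overall density is
\[
g_\omega=\tfrac18\phi_1+\sum_cw_c\,\phi_s(\cdot-y_c)+f_\theta+\lambda f^\circ .
\]
The centers are independent of $(w,\theta)$ and of the labels. Conditionally
on $(w,\theta)$ and the labels, the nulls are therefore jointly Gaussian and
standard, with correlation $\rho$ inside a block and $0$ otherwise. The
alternatives are then i.i.d., independent of the nulls, and avoid $\Lambda$.
So we have built a mixture of models from $\cP_m(\rho,\Lambda)$.

\emph{3. A shift of the prior.} With probability at least $1-2U^2e^{-K}$,
for every $j$ some block of type $j$ has its center in $\tau I_j$. On this
event, let $c_j$ be the first such block and $\tau u_j$ its center. Take
$(z_j)$ from Lemma \ref{hidden} and set
\[
\delta_j=K^{-4}z_je^{-su_j^2/4},\qquad
\Xi=\sum_j\delta_j\,\phi_s(\cdot-\tau u_j).
\]
By (\ref{bilinear}), $\Xi=\sum_kd_ke_k$ with
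\[
d_k=(2\pi s)^{-1/2}K^{-4}q^k\sum_jz_jh_k(u_j)e^{-u_j^2/4}.
\]
Thus $d_k=0$ for $k<K$, and Cram\'er's inequality gives $|d_k|\le q^k$ for
all $k$ when $K$ is large. Shift $\omega$ by adding $\delta_j$ to $w_{c_j}$
and subtracting $40(k+1)^2d_k$ from $\theta_k$.

The shift depends only on $y$. Given $y$, the law of $(w,\theta)$ is a
product of uniform laws, so its total variation distance to its translate is
at most
\begin{equation}\label{tv}
\sum_j\frac{|\delta_j|}{W_j}+20\sum_{k\ge K}(k+1)^2q^k .
\end{equation}
The variable $y_c/\tau$ has density $\sqrt{s/4\pi}\,e^{-su^2/4}$, and $u^2$
varies by at most 2 on $I_j$. Hence $e^{-su_j^2/4}=O(U\varpi_j)$. Since
$W_j\ge\varpi_j/(32U^2K)$, each of the $O(K)$ terms in the first sum is
$O(K^{-3/2})$. So (\ref{tv}) tends to 0, uniformly in $y$. We can therefore
couple two draws $\omega,\omega'$ from the prior so that $\omega'$ is the
shift of $\omega$ on an event $E$ with $\P(E)\to1$.

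\emph{4. Conclusion.} On $E$,
\[
\pi(w')-\pi(w)\ge K^{-4}q^K=:4\kappa,\qquad
g_{\omega'}-g_\omega=\Xi\,\ind_\Lambda-\Big(\int_\Lambda\Xi\Big)f^\circ .
\]
Since $2b\le1/s$ and $K\log K\sim(1+\eps/2)\log m$,
\[
\sup_\Lambda|\Xi|\le\sum_{k\ge K}\frac{(a^2/s)^{k/2}}{\sqrt{k!}}
=e^{-(\frac12+o(1))K\log K}=o(m^{-1/2}).
\]
As $g_\omega\ge\phi_1/8+f^\circ/2$, we get
$\int(g_{\omega'}-g_\omega)^2/g_\omega=o(1/m)$. The laws of the two samples
are thus at total variation distance $o(1)$, uniformly on $E$. For any
estimator it follows that, on $E$,
\[
\P_\omega\big(|\widetilde\pi-\pi(w)|\ge2\kappa\big)
+\P_{\omega'}\big(|\widetilde\pi-\pi(w')|\ge2\kappa\big)\ge1-o(1).
\]
Averaging gives $\P(|\widetilde\pi-\pi(w)|\ge2\kappa)\ge1/2-o(1)$ under the
mixture. Now $\pi_0-\pi(w)=O_P(m^{-1/2})$ and $\kappa=m^{-o(1)}$, so
$\P(|\widetilde\pi-\pi_0|\ge\kappa)\ge1/2-o(1)$. Some model in the mixture
satisfies the same bound, and $\kappa\ge q^{(1+\eps)L_m}$ for large $m$.

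(ii) Suppose $(1-\rho_m)\log m\le B$ along a subsequence. Let
$X_i=y+\sqrt{1-\rho_m}\,\xi_i$, with $y\sim N(0,\rho_m)$ and independent
standard $\xi_i$. This is a model with $\pi_0=1$. Form $X'$ by replacing each
$X_i\in\Lambda$ with an independent draw from $f^\circ$. Given $y$, the
$X_i'$ are i.i.d.\ and avoid $\Lambda$, which is a model with $\pi_0=0$. The
two samples coincide if $y>a+2\sqrt B$ and $\max_i|\xi_i|\le2\sqrt{\log m}$.
The probability of this event stays away from 0, and
$\mathcal R_m(\rho_m,\Lambda)$ is at least half of it.
\end{proof}

\subsection{Consistency when the interval is unknown}\label{search}
Under independence, the interval is where the histogram is lowest. Under
correlation, $(\mathbf A')$ alone does not suffice.

\begin{prop}\label{impossible}
Let $\rho\in(0,1)$, and let $\Lambda,\Lambda'$ be bounded open intervals with
disjoint closures. No estimator of $\pi_0$ is uniformly consistent over
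$\cP_m(\rho,\Lambda)\cup\cP_m(\rho,\Lambda')$.
\end{prop}
\begin{proof}
Let $y,y'$ be independent $N(0,\rho)$ variables, and put
$v=\frac14\phi_{1-\rho}(\cdot-y)$ and $v'=\frac12\phi_{1-\rho}(\cdot-y')$.
The event $E=\{v\ge v'\text{ on }\Lambda,\ v'\ge v\text{ on }\Lambda'\}$ has
positive probability: it occurs when $(y+y')/2$ is near the middle of the gap
and $y-y'$ is large with the appropriate sign. Complete $\max(v,v')$ into a
density $g$ by adding mass outside $\Lambda\cup\Lambda'$.

Given $(y,y')$, draw independent observations in one of two ways. In the
first, an observation is a null with density $4v$ with probability $1/4$.
Otherwise it is an alternative, with density $\frac43(g-v)$ on $E$ and with a
fixed density vanishing on $\Lambda\cup\Lambda'$ off $E$. The second way uses
$2v'$, $1/2$ and $2(g-v')$. Given the labels, these models lie in
$\cP_m(\rho,\Lambda)$ and $\cP_m(\rho,\Lambda')$ respectively. On $E$ both
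samples are i.i.d.\ with density $g$, while $\pi_0$ tends to $1/4$ in one and
to $1/2$ in the other.
\end{proof}

In this example the alternatives imitate a difference of two null
histograms. We now show that it is enough to exclude this. Let
$\wG=m^{-1}\sum_i\delta_{X_i}=\wG_0+\wG_1$, where $\wG_0$ collects the nulls
and $\wG_1$ the alternatives. For $B>0$, define the compact subset of
$L^2(\gamma)$
\[
\cN_B=\Big\{\sum_kv_kh_k:\ |v_k|\le B(k+1)\rho^{k/2}\text{ for all }k\Big\}.
\]
We consider a sequence of models that satisfies:
\begin{itemize}
\item[$(\mathbf B)$] There is $g_1\ge0$ such that
$\wG_1(I)\to\int_Ig_1\,d\gamma$ in probability for every interval $I$. If
$v\in\bigcup_B\cN_B$ satisfies $v\le g_1$ a.e., with equality a.e.\ on an
open interval $J$, then $J\subset\Lambda$.
\end{itemize}

\noindent\textit{Remarks:} Suppose the alternatives are i.i.d.\ with a
density that vanishes on an interval, as in \cite{CR}, and let $\Lambda$ be
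the largest open set on which $g_1=0$ a.e.

If $\rho=0$, then $(\mathbf B)$ always holds. Indeed $v$ is a constant, which
is nonpositive because $g_1$ vanishes on $\Lambda$.

For any $\rho<1$, the function $v$ is entire. So $(\mathbf B)$ holds if $g_1$
is a step function, or if $g_1$ agrees on no interval with a nonzero entire
function. In the U-shape case with $g_1$ positive and real analytic on each
side of $\Lambda$, a violating $v$ would equal $g_1$ on a whole side and
change sign at the endpoint. Thus $(\mathbf B)$ holds unless $g_1$ vanishes
at an endpoint like an odd power.

\medskip
Let $J_1,J_2,\dots$ list the bounded open intervals with rational endpoints,
each infinitely often. For a finite signed measure $\mu$, set
\[
\Delta_J(\mu)=|\mu(J)|+\sum_{l\ge1}2^{-l}\max\{-\mu(J_l),0\}.
\]
This functional is subadditive, and it vanishes exactly when $\mu\ge0$ and
$\mu(J)=0$. We select $\widehat J=J_{\hat l}$, where
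\[
\hat l=\min\big\{l:\ \Delta_{J_l}(\wG-v\gamma)\le m^{-1/3}
\text{ for some }v\in\cN_l\big\}.
\]
The set is nonempty, as one sees from $v=0$ and an interval containing no
data.

\begin{thm}\label{unknown}
Under $(\mathbf A')$, $(\mathbf D_\rho)$ and $(\mathbf B)$, we have
$\hat l=O_P(1)$ and $\P(\widehat J\subset\Lambda)\to1$. Computed on
$\widehat J$, the estimator $\wpi_0$ has error $O_P(m^{-1/2})$ if $\rho=0$.
If $\rho>0$, its error is at most $q(\rho)^{(1+o(1))L_m}$ with probability
tending to 1.
\end{thm}
\begin{proof}
Let $\bar v=\sum\bar v_kh_k$, where $\bar v_k=\int h_k\,d\wG_0$ and the sum
runs over those $k$ with $\rho^k\ge1/m$. By (\ref{L2}),
$\E\bar v_k^2\le2\rho^k$, so $\P(\bar v\notin\cN_B)\le4/B^2$. For an interval
$I$, we have $(\wG_0-\bar v\gamma)(I)=\int f\,d\wG_0$, where $f$ is the part
of the Hermite expansion of $\ind_I$ with $\rho^k<1/m$. Hence, by (\ref{L2})
again,
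\begin{equation}\label{fit}
\E\big|(\wG_0-\bar v\gamma)(I)\big|\le\sqrt{2/m}.
\end{equation}

If $J_l\subset\Lambda$, then $\Delta_{J_l}(\wG_1)=0$, and (\ref{fit}) gives
$\Delta_{J_l}(\wG-\bar v\gamma)=O_P(m^{-1/2})$. So
$\limsup_m\P(\hat l>l)\le4/l^2$. There are infinitely many such $l$, whence
$\hat l=O_P(1)$.

Now let $J_l\not\subset\Lambda$ and $B>0$. By $(\mathbf B)$, the continuous
map $u\mapsto\Delta_{J_l}((g_1-u)\gamma)$ has a positive minimum $c$ on
$\cN_{l+B}$. Suppose $\hat l=l$, with witness $v\in\cN_l$, and
$\bar v\in\cN_B$. Taking $u=v-\bar v$, we get
\[
c\le\Delta_{J_l}(\wG-v\gamma)+\Delta_{J_l}(\bar v\gamma-\wG_0)
+\Delta_{J_l}(g_1\gamma-\wG_1)\le m^{-1/3}+o_P(1).
\]
Hence $\limsup_m\P(\hat l=l)\le4/B^2$ for every $B$, and this limit is 0.

Thus, outside an event of arbitrarily small limiting probability,
$\widehat J$ belongs to a fixed finite set of windows contained in $\Lambda$.
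Theorem \ref{upper} (ii) and a union bound finish the proof.
\end{proof}

For $\rho=0$, this gives the consistency obtained in \cite{CR} at the rate of
\cite{NM}, with no knowledge of the position or the length of the interval.

\subsection{Asymptotic optimality of the plug-in MTP}
Let $R(t)$ be the number of p-values at most $t$, let $FP(t)$ be the number
of null ones among them, and put $\Gamma(t)=FP(t)/(R(t)\vee1)$. Under
correlation $FP(t)/m$ need not be close to $\pi_0t$, and the
Benjamini--Hochberg procedure can itself exceed its level \cite{Dob,Lei}. So
we plug in an estimate of $FP(t)/m$, of which $\pi_0$ is the value at $t=1$.

Fix $\rho$ and a window $J\subset\Lambda$. Let $\chi_t$ be the indicator of
the set of z-scores whose p-value is at most $t$. Let $\Psi_t$ be its
projection on the functions of $L^2(\gamma)$ that vanish outside $J$, for the
Hilbert norm
\[
\|f\|_{(m)}^2=\|T_\rho f\|_2^2+\|f\|_2^2/m .
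\]
Define $\eps_m>0$ by $\eps_m^3=\sup_t\|\Psi_t-\chi_t\|_{(m)}$. This number
depends only on $m$, $\rho$, $J$ and the type of test. Put
$N=\lceil\eps_m^{-3}\rceil$ and
\[
\widehat V(t)=\eps_m+\frac1m\sum_{i=1}^m\Psi_{\lceil Nt\rceil/N}(X_i).
\]

\begin{defn}[Plug-in MTP]
Let $\hat t_\alpha$ be the largest observed p-value $t$ with
$m\widehat V(t)\le\alpha R(t)$. Hypothesis $i$ is rejected when
$P_i\le\hat t_\alpha$. If there is no such $t$, nothing is rejected.
\end{defn}

\begin{thm}\label{mtp}
We have $\eps_m\to0$, and the following hold uniformly over
$\cP_m(\rho,\Lambda)$.
\begin{enumerate}
\item[(i)] For every $m$,
$\P\big(\exists\alpha\in(0,1):\Gamma(\hat t_\alpha)>\alpha\big)\le3\eps_m$.
In particular $FDR\le\alpha+3\eps_m$.
\item[(ii)] For every $\eta>0$, with probability tending to 1,
$R(\hat t_\alpha)\ge R(t)-\eta m$ for all $\alpha$ and $t$ such that
$\Gamma(t)\le\alpha-\eta$.
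\end{enumerate}
\end{thm}

\noindent\textit{Remarks:} The threshold $t$ in (ii) may be chosen by someone
who knows $\Hz$. Unlike Theorem 2.2 of \cite{CR}, the result needs no
independence, no shape condition on the alternatives and no fixed margin
$\delta$. Under $(\mathbf B)$, its asymptotic conclusions extend to the
window $\widehat J$ by the union bound used for Theorem \ref{unknown}.

\begin{proof}
Let $0<r<1$. If $v$ is orthogonal to $T_rf$ for all $f$ vanishing outside
$J$, then the entire function $T_rv$ vanishes on $J$, so $v=0$. These $T_rf$
are therefore dense in $L^2(\gamma)$. Taking $r\ge\rho$ shows that
$\|\Psi_t-\chi_t\|_{(m)}\to0$ for each $t$. The convergence is uniform
because $\|\chi_t-\chi_{t'}\|_{(m)}^2\le2|t-t'|$. So $\eps_m\to0$.

(i) Apply (\ref{L2}) to $\Psi_t-\chi_t$ for $t=1/N,2/N,\dots,1$. By
Chebyshev's inequality,
\[
0\le\widehat V(t)-FP(t)/m\le2\eps_m
\]
at all these points, except on an event of probability at most
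$N\eps_m^4\le3\eps_m$; here we used $\eps_m^3\le\sqrt2$. Outside this event,
the monotonicity of $FP$ gives $FP(t)\le m\widehat V(t)$ for all $t$, and so
$\Gamma(\hat t_\alpha)\le\alpha$.

(ii) Let $Z_j=[FP(j/N)-FP((j-1)/N)]/m$. By (\ref{L2}) and Nelson's
inequality,
\[
\E\max_jZ_j^2\le N^{1-2/(1+\rho)}+1/m\longrightarrow0 .
\]
Hence, with probability tending to 1, $m\widehat V(t)\le FP(t)+\eta^2m$ for
all $t$. Let $\Gamma(t)\le\alpha-\eta$. There is nothing to prove if
$R(t)<\eta m$. Otherwise we may take $t$ to be an observed p-value, and
$m\widehat V(t)\le(\alpha-\eta)R(t)+\eta^2m\le\alpha R(t)$. Thus
$\hat t_\alpha\ge t$.
\end{proof}

\section{Discussion}
An interval free of alternatives determines $\pi_0$ even when the null
histogram never becomes flat. Analyticity of that histogram takes the place
of flatness. The exponent of the worst-case risk depends only on the bound
$\rho$, and not on the length or position of the bounded interval. Our lower
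bound uses block matrices with smallest eigenvalue at least $1-\rho$, so
allowing singular matrices costs nothing in the exponent.

The rate is slower than any power of $m$ and faster than any power of
$\log m$. It is an asymptotic statement: the $o(1)$ terms decay slowly, the
sequence $M_m$ comes from a diagonal argument, and we make no claim about
moderate sample sizes. The search for the interval and the plug-in MTP use an
upper bound on the correlations, whereas $\wpi_0$ on a given window does not.
Finally, Theorem \ref{lower} requires a bounded $\Lambda$. This covers any
interval of two-sided p-values bounded away from 0, and the U-shape case for
one-sided tests. When $\Lambda$ is a half-line our upper bounds hold, but we
have not determined the optimal rate.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{kernel lemma}]
All constants are absolute. Note that $sK\sim e^A/A$ as $A\to\infty$, and
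that $(y^2/s)^k/k!\le e^{y^2/s}$ gives
\begin{equation}\label{monomial}
|y|^ke^{-y^2/2s}\le s^{k/2}\sqrt{k!}\,.
\end{equation}
We first check that
\begin{equation}\label{Sk}
|S_k|\le C_1^K\,s^{-k/2}/\sqrt{k!}\,.
\end{equation}
For $S^T$ this follows from $(2j)!\le4^j(j!)^2$. For $S^H$, (\ref{coef}) and
(\ref{beta}) give $|S_k|\le\sqrt2\,K2^{K/2}(q/\tau)^k/\sqrt{k!}$, and
$(q/\tau)^2\le2/s$. Together, (\ref{monomial}) and (\ref{Sk}) yield
$\|F\|_\infty\le1+KC_1^K\le C^K$.

Let $\ell_j$ be the Legendre polynomial of degree $j$ transported to $J$, so
that $|\ell_j|\le1$ on $J$ and $\int_J\ell_j^2=|J|/(2j+1)$. By the three-term
recurrence, the absolute values of the coefficients of the standard Legendre
polynomial sum to at most $3^j$. For the affine map from $J$ to $(-1,1)$ this
sum is at most $4A^2$, so for $\ell_j$ it is at most $(12A^2)^j$. By
(\ref{Sk}), the prescribed moments of $Q$ are at most $C_1^K(sK)^{K/2}$ in
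absolute value. From
\[
Q=\sum_{j<2K}\frac{2j+1}{|J|}\Big(\int_JQ\ell_j\Big)\ell_j
\]
we obtain
\[
\sup_J|Q|\le4K^2A\,(12A^2)^{2K}C_1^K(sK)^{K/2}=e^{KA/2+O(K\log A)}.
\]
On $J$ we have $1/\phi_s\le\sqrt{2\pi}\,e^{A^2/2s}=e^{O(K)}$, because
$A^2\le sK$. As $\log m\ge K(A+\sqrt A)$,
\[
m^{-1/2}\|\Psi-1\|_\infty\le e^{-K\sqrt A/2+O(K\log A)}.
\]
Finally, the terms $k<2K$ of (\ref{expand}) sum to $1-F(x)$. By
(\ref{monomial}) and $k!\ge(k/e)^k$, the other terms sum in absolute value to
at most
\[
2A\sup_J|Q|\sum_{k\ge2K}\Big(\frac{eA^2}{sk}\Big)^{k/2}
\le e^{-KA/2+O(K\log A)}.
\]
The last two displays give the result for large $A$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hidden}]
Let $\zeta$ be the component of the vector $(e^{-su_j^2/4})_j$ orthogonal to
the vectors $(h_k(u_j)e^{-u_j^2/4})_j$, $k<K$. It is enough to prove
$|\zeta|\ge q^K$, since $z=\zeta/|\zeta|$ then has the required properties.

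Put $\psi_k(u)=h_k(u)e^{-u^2/4}$. As $e^{-su^2/4}=\sum_k\beta_k\psi_k(u)$, we
have $\zeta_j=f(u_j)$ for a function $f=\sum_kb_k\psi_k$ with $b_k=\beta_k$
for $k\ge K$. The $\psi_k$ are orthogonal in $L^2(du)$, have squared norm
$\sqrt{2\pi}$, and satisfy $-\psi_k''+u^2\psi_k/4=(k+\frac12)\psi_k$. By
(\ref{beta}), $|\beta_{K+i}|\le q^i\beta_K$ for $i\ge0$. So for large $K$,
\[
\int\Big(f'^2+\frac{u^2f^2}4\Big)=\sqrt{2\pi}\sum_k\big(k+\tfrac12\big)b_k^2
\le\Big(K+\frac12+\sum_{i\ge0}iq^{2i}\Big)\int f^2\le2K\int f^2 .
\]
On each $I_j$, the Cauchy--Schwarz inequality gives
\[
\int_{I_j}f^2\le\frac2Uf(u_j)^2+\frac2{U^2}\int_{I_j}f'^2 .
\]
Also $\int_{|u|>U}f^2\le U^{-2}\int u^2f^2$. Adding these bounds,
\[
\int f^2\le\frac2U|\zeta|^2+\frac{8K}{U^2}\int f^2
\le\frac2U|\zeta|^2+\frac12\int f^2 .
\]
Since $2^{-K}\binom K{K/2}\ge(2K)^{-1/2}$, we conclude that
\[
|\zeta|^2\ge\frac U4\int f^2\ge\sqrt{2\pi K}\,\beta_K^2\ge q^{2K}.\qedhere
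\]
\end{proof}

\end{document}
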